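# Exact Convergence Radius of a Fifth-Order Iterative Scheme in a Weighted Norm for a Class of Hammerstein Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the exact convergence radius, in a weighted norm, of a fifth-order scheme at the zero solution of Hammerstein equations $s=Kf(s)$, where $K$ is a positive linear operator and $f$ is odd. The weight is a nonzero solution $\psi\ge0$ of $\psi=K(2\psi f'(\psi)-f(\psi))$, which is assumed to exist. If $f'(x)/\sqrt x$ is positive and nondecreasing for $x>0$, the scheme converges whenever $|s_0|\le\theta\psi$ with $\theta<1$, while $\pm\psi$ are fixed points that do not solve the equation. The same holds for $f(x)=|x|^qx$, $1/4\le q\le1$, under a minorization condition satisfied by the Green's function of $[0,1]$. This covers the test equation with the power $5/4$, extended as an odd function, for which Sharma, Parhi and Sunanda report the maximum-norm radius $0.005851$. We prove that its true radius in that norm lies between $16$ and $28$, and that its Hölder constants cannot certify more than $1.974$. For general kernels some restriction on the exponent is necessary. For every small $q$ there is a positive $4\times4$ matrix for which the weighted radius is below $e^2(0.99)^{1/q}$, although the radius of Newton's method is $1$.

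***Keywords*:** iterative schemes, local convergence, optimal radius, Hammerstein equation, positive operator

**MSC:** 47H30, 47J25, 65J15, 65R20

## 1. Introduction

Let $\mathcal Q$ be a Fréchet differentiable operator between Banach spaces, and let $s^*$ solve

$$\mathcal Q(s)=0. \tag{1}$$

The *convergence radius* of an iterative scheme is the supremum of all $r$ such that the iterates are well defined and tend to $s^*$ whenever $\|s_0-s^*\|<r$. For Newton's method

$$s_{k+1}=s_k-\mathcal Q'(s_k)^{-1}\mathcal Q(s_k), \tag{2}$$

best possible radii are known under Lipschitz, Hölder-type and majorant conditions [1-4]. For schemes of higher order, the usual local analysis gives only a lower bound. This paper asks how far that bound is from the truth for the fifth-order scheme

$$\begin{aligned}
t_k&=s_k-\mathcal Q'(s_k)^{-1}\mathcal Q(s_k),\\
u_k&=t_k-\mathcal Q'(s_k)^{-1}(\mathcal Q'(s_k)-\mathcal Q'(t_k))(\mathcal Q'(s_k)+\mathcal Q'(t_k))^{-1}\mathcal Q(s_k),\\
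s_{k+1}&=u_k-(\mathcal Q'(s_k)+\mathcal Q'(t_k))^{-1}(3\mathcal Q'(s_k)-\mathcal Q'(t_k))\mathcal Q'(s_k)^{-1}\mathcal Q(u_k).
\end{aligned}\tag{3}$$

Argyros and George [5] studied (3) under Lipschitz conditions and a bound on $\mathcal Q'$. Sharma, Parhi and Sunanda [6] replaced these by the Hölder conditions

$$\|\mathcal Q'(s^*)^{-1}(\mathcal Q'(s)-\mathcal Q'(s^*))\|\le w_0\|s-s^*\|^q,\qquad
\|\mathcal Q'(s^*)^{-1}(\mathcal Q'(s)-\mathcal Q'(t))\|\le w_1\|s-t\|^q. \tag{4}$$

Other studies of fifth-order schemes use moduli of continuity on restricted domains [7] or conditions on two derivatives [8]. The motivating problem of [6], taken from [9], is

$$\mathcal Q(s)(\xi)=s(\xi)-3\int_0^1G_1(\xi,\eta)\,s(\eta)^{5/4}\,d\eta,\qquad s\in C[0,1],\quad s^*=0, \tag{5}$$

where $G_1(\xi,\eta)=\min\{\xi,\eta\}(1-\max\{\xi,\eta\})$. The radius reported there is $0.005851$. A small start $s_0\ge0$ gives $t_0\le0$, so the power must be defined for negative arguments. We use the odd extension $|s|^{1/4}s$, which has the constants $q=1/4$ and $w_0=w_1=15/32$ used in [6].

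We treat (5) as a member of the class

$$\mathcal Q(s)=s-Kf(s),\qquad s^*=0, \tag{6}$$

where $K$ is a positive linear operator and $f$ is odd. Errors are measured against a solution of

$$\psi=K\big(2\psi f'(\psi)-f(\psi)\big),\qquad \psi\ge0,\quad\psi\ne0. \tag{7}$$

The results are as follows.

- In the norm weighted by $\psi$, the radius of (3) is exactly $1$ for every positive $K$ if $f'(x)/\sqrt x$ is nondecreasing (Theorem 1). This is the radius of each individual equation, and not only a worst case over a class.
- The same holds for $f(x)=|x|^qx$, $1/4\le q\le1$, under a minorization condition on $K$ (Theorem 2). The kernel $G_1$ satisfies it, and for this kernel $\pm\psi$ are the only points of the closed unit ball from which (3) fails (Corollary 1).
- For small $q$ and suitable positive matrices, the radius is exponentially smaller than that of Newton's method (Theorem 3).
- In the maximum norm, the radius reported for (5) can be multiplied by $2700$, but not by $4800$. No analysis based only on (4) reaches one eighth of the true radius (Examples 1 and 2).

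Several ingredients are classical. The two-cycle $\psi\mapsto-\psi\mapsto\psi$ of Newton's method is the sharpness device of [1-4]. For powers, the statement that Newton's method has weighted radius $1$ is essentially [3] and [4, Theorem 13] in that norm. Norms weighted by a positive element are standard in the theory of cones [10]. The oscillation estimate in Theorem 2 is Doeblin's argument for Markov chains [11]. The new part is the control of the last substep of (3). It extrapolates from two linearized solutions and, as Theorem 3 shows, need not preserve Newton's convergence ball.

Section 2 contains the convergence theorems and the construction for small $q$. Section 3 compares radii on examples, and Section 4 concludes.

## 2. Local convergence analysis

Let $S$ be a compact metric space, and let $K$ be a linear operator on the real space $C(S)$ such that $h\ge0$ implies $Kh\ge0$. Let $f\in C^1(\mathbb R)$ be odd, with $f'(0)=0$ and $f'$ strictly increasing on $[0,\infty)$. The operator (6) has derivative $\mathcal Q'(s)h=h-K(f'(s)h)$. For $x\ge0$ define

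$$d(x)=xf'(x)-f(x),\qquad g(x)=xf'(x)+d(x).$$

We assume throughout that, for some $\rho<1$,

$$xf'(x)\le\rho\, g(x),\qquad x\ge0. \tag{8}$$

For $f(x)=|x|^qx$ with $q>0$, this holds with $\rho=(1+q)/(1+2q)$.

We also assume that (7), which reads $\psi=Kg(\psi)$, has a solution in $C(S)$. For $f(x)=|x|^qx$ one can take $\psi=(1+2q)^{-1/q}\varphi$, where $\varphi$ is any nonzero nonnegative solution of (1). Put

$$\|s\|_\psi=\inf\{\theta\ge0:\ |s|\le\theta\psi\}.$$

Convergence in this norm implies uniform convergence. We write $R_\psi$ for the convergence radius of (3) in this norm, and $R_\infty$ for the radius in the maximum norm.

The main results use one of two conditions.

**(C1)** The function $f'(x)/\sqrt x$ is nondecreasing on $(0,\infty)$.

**(C2)** $f(x)=|x|^qx$ with $1/4\le q\le1$, and there is a positive linear functional $\nu$ on $C(S)$ such that

$$Kh\ge\nu(h)\psi\quad\text{for all }h\ge0,\qquad \nu(g(\psi))\ge\tfrac12. \tag{9}$$

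Condition (C1) gives $f(x)\le\frac23xf'(x)$ for $x\ge0$, so it implies (8) with $\rho=3/4$. It holds for positive combinations of the functions $|x|^qx$ with $q\ge1/2$. Define

$$\mathcal H_1(\theta)=\frac{3\sqrt\theta}{2+\theta^{3/2}},\qquad \mathcal H_2(\theta)=\theta^q.$$

Both functions increase strictly from $0$ to $1$ on $[0,1]$.

We need two scalar estimates. Let $r\ge0$ and $0\le c\le f'(r)$. On $[0,r]$ the function $f(x)-cx$ is convex, vanishes at $0$, and is at least $f(x)-f'(r)x\ge-d(r)$. Since it is odd,

$$|f(x)-cx|\le\max\{d(r),\ f(x_1)-cx_1\}\qquad\text{for }|x|\le x_1\le r. \tag{10}$$

Taking $x_1=r$ gives

$$cr+|f(x)-cx|\le g(r)\qquad\text{for }|x|\le r. \tag{11}$$

For $c\in C(S)$, let $K_c$ denote the operator $h\mapsto K(ch)$.

**Lemma 1** Let $c\in C(S)$ and $c\ge0$.

(i) If $c\le f'(\psi)$, then $K_c$ has spectral radius less than $1$.

(ii) Suppose that $K_c$ has spectral radius less than $1$ and that $x,F,\Theta,H\in C(S)$ satisfy

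$$x=K(cx+F),\qquad c\Theta+|F|\le H,\qquad KH\le\Theta.$$

Then $|x|\le KH\le\Theta$.

**Proof.** (i) Choose $\varepsilon>0$ with $\varepsilon\|K\|\le1/2$. Since $f'(0)=0$ and $g>0$ on $(0,\infty)$, there is a constant $C$ with $f'(\psi)\le\varepsilon+Cg(\psi)$. By (7) and (8), for $\delta>0$,

$$K_c(\psi+\delta)\le(\rho+C\delta)\psi+\delta/2.$$

For small $\delta$, the positive operator $K_c$ is therefore a strict contraction in the equivalent norm $\max_S(|h|/(\psi+\delta))$.

(ii) The Neumann series shows that $(I-K_c)^{-1}$ is positive. Also $(I-K_c)(\Theta\mp x)\ge K(H-c\Theta\mp F)\ge0$. Hence $|x|\le\Theta$, and then $|x|\le K(c\Theta+|F|)\le KH$. ∎

Consider one step $s\mapsto(t,u,s^+)$ of (3), and put

$$a=f'(s),\quad b=f'(t),\quad m=\tfrac12(a+b),\quad A=I-K_a,\quad M=I-K_m.$$

The step is defined when $A$ and $M$ are invertible. Its second substep simplifies to $u=s-M^{-1}\mathcal Q(s)$, the trapezoidal step of [12]. Its third substep is

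$$s^+=2y-z,\qquad y=u-M^{-1}\mathcal Q(u),\qquad z=u-A^{-1}\mathcal Q(u).$$

Equivalently,

$$\begin{aligned}
t&=K(at+f(s)-as),&\qquad u&=K(mu+f(s)-ms),\\
z&=K(az+f(u)-au),& y&=K(my+f(u)-mu).
\end{aligned}\tag{12}$$

With $v=2u-t$, linear combinations of these equations give

$$v=K\big(mv+\tfrac12(b-a)t+f(s)-bs\big), \tag{13}$$

$$s^+=K\big(ms^++\tfrac12(b-a)z+f(u)-bu\big). \tag{14}$$

**Lemma 2** (i) The functions $\pm\psi$ are fixed points of (3) and do not solve (1).

(ii) Let $\Psi=\theta\psi$ with $0<\theta\le1$, and suppose that $Kg(\Psi)\le\Psi$ and $|s|\le\Psi$. Then the step is well defined and $|t|,|u|,|z|\le Kg(\Psi)$. Moreover, $|s^+|\le Kg(\Psi)$ provided that

$$E:=m\Psi+\tfrac12|a-b||z|+|f(u)-bu|\le g(\Psi). \tag{15}$$

A sufficient condition for (15) is

$$|f(u)-bu|\le d(\Psi). \tag{16}$$

**Proof.** (i) For $s=\psi$, equation (7) shows that (12) is solved by $t=u=-\psi$ and $y=z=\psi$, with $a=b=m=f'(\psi)$. These solutions are unique by Lemma 1(i), so $s^+=\psi$. On the other hand, $\mathcal Q(\psi)=2Kd(\psi)\ge2(1-\rho)\psi$. Oddness gives the claim for $-\psi$.

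(ii) Apply Lemma 1 to the equation for $t$, with $\Theta=\Psi$ and $H=g(\Psi)$, using (11). This gives the bound on $t$, and hence $b,m\le f'(\Psi)$. The same argument then applies to $u$ and to $z$. Under (15), Lemma 1 also applies to (14). Finally,

$$m\Psi+\tfrac12|a-b||z|\le\max\{a,b\}\Psi\le\Psi f'(\Psi),$$

so (16) implies (15). ∎

For $f(x)=|x|^qx$ we have $Kg(\theta\psi)=\theta^{1+q}\psi$. Thus Newton's method and the trapezoidal method have weighted radius exactly $1$ for every $q>0$. It remains to control the third substep.

**Theorem 1** Assume (C1). If $\|s_0\|_\psi<1$, then (3) is well defined, $\|s_k\|_\psi\to0$, and

$$\max\{\|t_k\|_\psi,\|u_k\|_\psi,\|s_{k+1}\|_\psi\}\le\mathcal H_1(\|s_k\|_\psi)\,\|s_k\|_\psi,\qquad k\ge0. \tag{17}$$

The radius is exact: $R_\psi=1$.

**Proof.** For $x\ge0$ and $0<\theta\le1$, condition (C1) gives

$$f'(\theta x)\le\sqrt\theta f'(x),\qquad f(x)-f(\theta x)\le\tfrac23(1-\theta^{3/2})xf'(x).$$

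Consequently,

$$g(\theta x)\le2\theta^{3/2}xf'(x)-f(\theta x),\qquad g(x)\ge\tfrac23(2+\theta^{3/2})xf'(x)-f(\theta x).$$

Since $\theta\mathcal H_1(\theta)\le1$, we get $g(\theta x)\le\theta\mathcal H_1(\theta)g(x)$. Therefore $\Psi=\theta\psi$ satisfies $Kg(\Psi)\le\mathcal H_1(\theta)\Psi$, and Lemma 2(ii) applies to every $s$ with $|s|\le\Psi$.

We first bound $v$. At a fixed point of $S$, write

$$r=\Psi,\quad L=f'(r),\quad D=d(r),\quad\tau=|t|,\quad\beta=L-b.$$

Here $\tau\le r$ and $b=f'(\tau)$. Condition (C1) and the monotonicity of $f'$ give

$$\beta r\le Lr\le3D,\qquad \beta\tau\le\int_0^\tau(L-f'(x))\,dx\le D. \tag{18}$$

The quantity $mr+\frac12|a-b|\tau$ is nondecreasing in $a$, so it is at most $Lr-\frac12\beta(r-\tau)$. By (10), $|f(s)-bs|\le\max\{D,\beta r-D\}$. Adding these bounds and using (18), we obtain

$$mr+\tfrac12|a-b|\tau+|f(s)-bs|\le Lr+\max\{D,\ \tfrac12\beta(r+\tau)-D\}=g(r).$$

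Lemma 1 applied to (13) yields $|v|\le\Psi$.

Since $u=(v+t)/2$, we now have $|u|\le x_1:=(r+\tau)/2$ at each point. Convexity, the inequality $f(\tau)\le b\tau$, and (18) give

$$f(x_1)-bx_1\le\tfrac12(f(\tau)-b\tau)+\tfrac12(\beta r-D)\le D.$$

Thus (10) gives (16), and $|s^+|\le\mathcal H_1(\theta)\Psi$.

Taking $\theta=\|s_k\|_\psi$ proves (17) by induction, the case $s_k=0$ being trivial. It follows that $\|s_k\|_\psi\le\mathcal H_1(\|s_0\|_\psi)^k\|s_0\|_\psi\to0$. Lemma 2(i) gives $R_\psi\le1$. ∎

The exponent in (5) is too small for (C1). The next theorem covers it by using a property of the kernel.

**Theorem 2** Assume (C2). Then the conclusions of Theorem 1 hold with $\mathcal H_2$ in place of $\mathcal H_1$. If, in addition, $\nu(h)>0$ for every nonzero $h\ge0$, then (3) converges to $0$ from every $s_0\ne\pm\psi$ with $|s_0|\le\psi$.

**Proof.** Put $p=1+q$. Let $\Psi=\theta\psi$ with $0<\theta\le1$, and let $|s|\le\Psi$. Then $d(\Psi)=q\Psi^p$, $g(\Psi)=(p+q)\Psi^p$ and $Kg(\Psi)=\theta^q\Psi$. For the first assertion it suffices to prove (15).

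All the pointwise inequalities below are trivial where $\psi=0$. On $S_+=\{\psi>0\}$, a bar denotes division of $s,t,u,z$ by $\Psi$, of $a,b,m$ by $\Psi^q$, and of $E$ by $\Psi^p$.

*Case 1: $|\bar t|\ge1/7$ on $S_+$.* We have

$$\bar b\ge p\,7^{-q}>(1+q)e^{-2q}\ge1-q.$$

By (10), $|f(\bar u)-\bar b\bar u|\le\max\{q,1-\bar b\}=q$. This is (16).

*Case 2: $|\bar t|<1/7$ at some point of $S_+$.* We improve the bounds on $t$, $u$ and $z$ in turn.

Let $t_-$ and $t_+$ be the infimum and supremum of $\bar t$. Since $q/p\ge1/5$, the numbers $c_\pm=(pt_\pm\pm q)/(p+q)$ satisfy $c_-<0<c_+$. By (12), $t=Kh$, where

$$h=f(s)+a(t-s)=\Psi^p|\bar s|^q(p\bar t-q\bar s). \tag{19}$$

Hence $c_-g(\Psi)\le h\le c_+g(\Psi)$. By (9), the operator $K-\nu(\cdot)\psi$ is positive and maps $g(\Psi)$ to a function between $0$ and $\Psi/2$. Therefore

$$\tfrac12c_-\Psi\le t-\nu(h)\psi\le\tfrac12c_+\Psi.$$

This gives $t_+-t_-\le(c_+-c_-)/2$, that is, $t_+-t_-\le2q/(1+3q)$. Thus

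$$|\bar t|\le\tau:=\frac17+\frac{2q}{1+3q},\qquad\text{where}\quad \frac{1-q}{1+3q}\le\frac37\le\tau<1. \tag{20}$$

Next, put $x=|\bar s|$. By (20), $\frac12f'(x)\le\bar m\le m_1:=\frac12(f'(x)+f'(\tau))$. We claim that

$$\bar m\tau+|f(x)-\bar mx|\le(p+q)\tau. \tag{21}$$

If $x\le\tau$, then $\bar m\le f'(\tau)$, and (11) with $r=\tau$ bounds the left side by $(p+q)\tau^p$. If $x>\tau$, then (20) gives

$$f(x)+\bar m(\tau-x)\le\tfrac12(1-q)x^p+\tfrac12p\tau x^q\le\tfrac12(1-q)+\tfrac12p\tau\le(p+q)\tau.$$

For the other sign, the concavity of $f'$ on $[0,\infty)$ gives $m_1(x-\tau)\le f(x)-f(\tau)$. Hence

$$\bar m(x+\tau)-f(x)\le2m_1\tau-f(\tau)=(px^q+q\tau^q)\tau\le(p+q)\tau.$$

This proves (21). Lemma 1 with $\Theta=\tau\Psi$ and $H=\tau g(\Psi)$ yields $|\bar u|\le\tau$.

Put $\zeta=(p\tau-\tau^p)/q$, so that $\tau\le\zeta<1$. The function $c\mapsto c\zeta+|f(\bar u)-c\bar u|$ is convex. It is at most $\tau^p$ at $c=0$, and at most $(p+q)\zeta$ at $c=p$. Lemma 1 with $\Theta=\zeta\Psi$ and $H=\zeta g(\Psi)$ yields $|\bar z|\le\zeta$.

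Finally, $\bar E$ is nondecreasing in $\bar a$ and convex in $\bar b$. Taking $\bar a=p$ and $\bar b\in\{0,p\}$ gives

$$\bar E\le\max\{p+q\zeta,\ \ p-\tfrac12p(1-\zeta)+\tau^p\}. \tag{22}$$

Since $1-x^q\ge q(1-x)$ on $[0,1]$,

$$1-\zeta=\frac pq\int_\tau^1(1-x^q)\,dx\ge\frac p2(1-\tau)^2.$$

Also

$$p(1-\tau)=\frac{(1+q)(6+4q)}{7(1+3q)}\ge\frac23,$$

because this inequality is equivalent to $3(2q-1)^2+1\ge0$. Hence $\frac12p(1-\zeta)\ge\frac19$. On $[1/4,1]$ we have $d\tau/dq\le32/49$, so $\tau^{5/4}-q$ decreases in $q$. Therefore

$$\tau^p-q\le\tau^{5/4}-q\le(3/7)^{5/4}-\tfrac14<\tfrac1{10}.$$

The right side of (22) is thus a constant strictly below $p+q$. This proves (15) and the first assertion.

For the last assertion, take $\theta=1$ and $s\ne\pm\psi$. It suffices to show that $\sup\bar E<p+q$, since Lemma 1 then gives $\|s^+\|_\psi<1$. In Case 2 this has just been proved.

In Case 1, the function $h$ in (19) satisfies $|h|\le g(\psi)$, and $h=\pm g(\psi)$ would force $s=\mp\psi$. So the coefficients $\nu(g(\psi)\mp h)$ in

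$$\psi\mp t=K(g(\psi)\mp h)\ge\nu(g(\psi)\mp h)\,\psi$$

are positive, and $\|t\|_\psi<1$. The values of $\bar b$ then lie in a compact subset of $(1-q,p)$. For $c$ in such a set,

$$\max_{|x|\le1}|f(x)-cx|=\max\{q(c/p)^{p/q},\ 1-c\}$$

is bounded by a constant smaller than $q$. Hence $\sup\bar E<p+q$. ∎

**Corollary 1** Let $Kh=\lambda\int_0^1G_1(\cdot,\eta)h(\eta)\,d\eta$ with $\lambda>0$, and let $f(x)=|x|^qx$ with $1/4\le q\le1$. Let $\psi$ be the positive solution of

$$-\psi''=\lambda(1+2q)\psi^{1+q},\qquad\psi(0)=\psi(1)=0. \tag{23}$$

Then $R_\psi=1$, and (3) converges to $0$ from every $s_0$ with $|s_0|\le\psi$, except the two fixed points $\pm\psi$.

**Proof.** The solution of (23) is obtained by rescaling one positive arch of a solution of the autonomous equation. It is concave and symmetric about $1/2$, and it solves (7).

Put $\delta(\xi)=\min\{\xi,1-\xi\}$. Then $G_1(\xi,\eta)\ge\delta(\xi)\delta(\eta)$ and $\psi\le\psi'(0)\delta$. So the first inequality in (9) holds with the strictly positive functional

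$$\nu(h)=\frac{\lambda}{\psi'(0)}\int_0^1\delta h.$$

Both $\delta$ and $\lambda g(\psi)=-\psi''$ are symmetric and increase on $[0,1/2]$. Chebyshev's integral inequality gives

$$\nu(g(\psi))\ge\frac1{\psi'(0)}\int_0^1\delta\cdot\int_0^1(-\psi'')=\frac12.$$

Theorem 2 applies. ∎

We now show that $R_\psi=1$ cannot hold for all powers and all positive kernels, even up to a constant factor.

**Theorem 3** There is $q_0>0$ with the following property. For $0<q<q_0$ and $f(x)=|x|^qx$, there is a $4\times4$ matrix $K$, with positive entries and all row sums equal to $0.99$, for which $(1,-1,-1,1)$ is a fixed point of (3). For the constant solution $\psi=(0.99(1+2q))^{-1/q}$ of (7), Newton's method has weighted radius $1$, whereas

$$R_\psi\le(0.99(1+2q))^{1/q}<e^2(0.99)^{1/q}.$$

**Proof.** The equations (12) do not use positivity, so we first work with a signed $2\times2$ matrix $N$ in place of $K$. Products of vectors are taken componentwise. Put $p=1+q$ and prescribe

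$$s=(1,-1),\qquad t=(0,10q).$$

Then $a=(p,p)$, $m=\frac p2(1,\,1+(10q)^q)$ and $f(s)+a(t-s)=q(-1,\,1+10p)$. For $u=(u_1,u_2)$ near $u^0=(1,-1)/\sqrt2$, define $N=N(q,u)$ by

$$N(-1,\,1+10p)=(0,10),\qquad N(s+m(u-s))=u. \tag{24}$$

These are exactly the first two equations of (12).

All the data extend continuously to $q=0$, with $a=(1,1)$, $m=(\frac12,1)$ and $f(x)=x$. At $(q,u)=(0,u^0)$, the two vectors on which $N$ is prescribed are linearly independent, and

$$N(0,u^0)=\frac1{11\gamma-1}\begin{pmatrix}11&1\\-1&10\gamma-1\end{pmatrix},\qquad\gamma=\frac{1+\sqrt2}2.$$

Its absolute row sums, $12/(11\gamma-1)$ and $10\gamma/(11\gamma-1)$, are below $0.984$. Choose a small closed disc $U$ centred at $u^0$ and a small $q_0<0.01$. On $[0,q_0]\times U$, the matrix $N$ is then continuous, has absolute row sums below $0.99$, and makes $A$ and $M$ invertible. So the step from $s$ produces the prescribed $t$ and $u$, followed by a point $s^+(q,u)$ that depends continuously on $(q,u)$.

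At $q=0$ we have

$$f(u)-au=0,\qquad f(u)-mu=(u_1/2,\,0)=u_1(f(s)-ms).$$

Hence (12) gives $z=0$ and $y=u_1u$, so that $s^+(0,u)=2u_1u$. This map sends $u^0$ to $s$ and has Jacobian determinant $4$ there. For small $U$, its Brouwer degree on $U$ at $s$ is $1$. The degree is stable under small uniform perturbations [13, Chapter 6]. After decreasing $q_0$, we obtain for each $q\in(0,q_0)$ a point $u\in U$ with $s^+(q,u)=s$.

Write the corresponding matrix as $N=N^+-N^-$, using its entrywise positive and negative parts. Choose a matrix $C$ with positive entries so that every row of

$$K=\begin{pmatrix}N^++C&N^-+C\\N^-+C&N^++C\end{pmatrix}$$

sums to $0.99$. Then $K(x,-x)=(Nx,-Nx)$ for $x\in\mathbb R^2$. Since $f$ is odd and $f'$ is even, replacing each of $s,t,u,y,z$ by its lift $x\mapsto(x,-x)$ gives a solution of (12) for $K$. These linear equations are uniquely solvable because $0.99p<1$. Thus $(s,-s)$ is a fixed point of (3), and its weighted norm is $(0.99(1+2q))^{1/q}$. The claim about Newton's method was noted after Lemma 2. ∎

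## 3. Numerical examples

We now return to the maximum norm and compare with [6]. The decimals below are values of closed-form expressions; no discretization is used.

**Example 1** For equation (5), the scheme (3) converges to $0$ whenever $\|s_0\|_\infty\le16$, and

$$16\le R_\infty\le\mu:=\left(\frac{\sqrt\pi\,\Gamma(13/9)}{\Gamma(17/18)}\right)^8\approx27.96. \tag{25}$$

**Proof.** Here (23) reads $-\psi''=\frac92\psi^{5/4}$. With $\mu=\max\psi$, its first integral is $\psi'^2=4(\mu^{9/4}-\psi^{9/4})$. Integration over $[0,1/2]$ gives

$$\mu^{1/8}=\int_0^1(1-x^{9/4})^{-1/2}\,dx,$$

which is the value in (25). Since $\psi$ is a fixed point, $R_\infty\le\mu$.

Put $\sigma(\xi)=\sin\pi\xi$ and $c_0=2\mu^{9/8}/\pi>26.9$. Since $4\mu^{1/4}<\pi^2$, we have $\psi'^2\ge\pi^2(c_0^2-\psi^2)$. So $\arcsin(\psi/c_0)$ has derivative at least $\pi$ on $[0,1/2]$ as long as $\psi<c_0$. By symmetry,

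$$\psi\ge26.9\,\sigma. \tag{26}$$

We show that one step maps $\{\|s\|_\infty\le16\}$ into $\{\|s\|_\psi<1\}$. After dividing the unknown by $16$, we have $|s|\le1$ and $Kh=6\int_0^1G_1(\cdot,\eta)h(\eta)\,d\eta$. For $0\le c\le5/4$ we have $\|K_c\|\le15/16$, so Lemma 1(ii) is available.

Let $\kappa=3\sqrt3/2$ and

$$\Theta(\xi)=\frac13\left(\frac{\cos\kappa(\xi-1/2)}{\cos(\kappa/2)}-1\right),\qquad\text{so that}\quad\Theta=K\left(\tfrac38+\tfrac98\Theta\right).$$

We have $0\le\Theta<0.91$ and $\Theta'(0)=\frac\kappa3\tan\frac\kappa2<3.11$. Hence

$$\Theta'^2=\Theta'(0)^2-\tfrac{27}4\Theta^2-\tfrac92\Theta\le\pi^2(1-\Theta^2),$$

and the same arcsine comparison gives $\Theta\le\sigma$.

For $a/2\le c\le5/4$, convexity in $c$ gives

$$c\Theta+|f(s)-cs|\le\max\{\tfrac38+\tfrac58\Theta,\ \tfrac14+\tfrac54\Theta\}\le\tfrac38+\tfrac98\Theta.$$

Lemma 1(ii) yields $|t|\le\Theta$, so $b\le5/4$, and then it yields $|u|\le\Theta$. Similarly, $a\Theta+|f(u)-au|\le\max\{\Theta,\frac14+\frac54\Theta\}$, so $|z|\le\Theta$.

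For the last substep, take

$$W=\tfrac23\Theta+\sigma=KH,\qquad H=\tfrac14+\tfrac34\Theta+\tfrac{\pi^2}6\sigma.$$

Since $|z|\le W$, monotonicity in $a$ and convexity in $b$ give

$$mW+\tfrac12|a-b||z|+|f(u)-bu|\le\max\{\tfrac54W+\tfrac14,\ \tfrac58W+\tfrac{13}8\Theta\}.$$

Both entries are at most $H$, because

$$H-\tfrac54W-\tfrac14=\left(\tfrac{\pi^2}6-\tfrac54\right)\sigma-\tfrac1{12}\Theta\ge0,$$

$$H-\tfrac58W-\tfrac{13}8\Theta\ge\tfrac14-\left(\tfrac{23}{12}-\tfrac{\pi^2}6\right)\Theta>\tfrac14-0.272\cdot0.91>0.$$

Lemma 1(ii) applied to (14) gives $|s^+|\le W\le\frac53\sigma$. In the original variables, $|s_1|\le\frac{80}3\sigma$. By (26), $\|s_1\|_\psi<1$, and Corollary 1 completes the proof. ∎

The lower bound $16$ also holds if the power is extended as $\max\{s,0\}^{5/4}$. In that case $t\le0$, $b=0$ and $u\ge0$, and only the positive part of $s$ enters (12). The estimates above, and those for $u$, $z$ and $E$ in Case 2 of Theorem 2, then apply unchanged.

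**Example 2** This example uses the classical two-cycle of Newton's method to show the limit of conditions (4). Let $w>0$, $0<q\le1$ and $\Delta=\big(\frac{q+1}{(q+2)w}\big)^{1/q}$. Define $\mathcal Q$ on $\mathbb R$ by

$$\mathcal Q(0)=0,\qquad\mathcal Q'(x)=1-w\Delta^q+w\max\{\Delta-|x|,0\}^q.$$

Then $\mathcal Q'(0)=1$, $0<\mathcal Q'\le1$, and (4) holds with $w_0=w_1=w$. Moreover,

$$\mathcal Q'(\pm\Delta)=\frac1{q+2},\qquad\mathcal Q(\pm\Delta)=\pm\frac{2\Delta}{q+2}.$$

The start $s_0=\Delta$ gives $t_0=u_0=-\Delta$ and $s_1=\Delta$.

Hence no theorem that uses only these Hölder constants and a bound on $\mathcal Q'$ can certify a radius above $\Delta$. For the constants of (5), $\Delta=(32/27)^4<1.974$. Table 1 collects the values.

**Table 1.** Maximum-norm radii of (3) for equation (5)

| Reported in [6] | Upper limit for any analysis based on (4) | True radius |
|---|---|---|
| $0.005851$ | $(32/27)^4\approx1.973$ | $16\le R_\infty<28$ |

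**Example 3** Condition (9) cannot be omitted from the error estimate in Theorem 2. Take $q=1/4$ and

$$K=\frac23\begin{pmatrix}1&0&0\\1/7&6/7&0\\0&1&0\end{pmatrix},\qquad\psi=(1,1,1),\qquad s=(-1,1,0).$$

Put $F=(5/9)^{5/4}$. By (12), the first components of $(t,u,y,z)$ are $(1,1,-1,-1)$, and the second components are

$$\left(0,\ \tfrac59,\ \tfrac89F-\tfrac{43}{81},\ 2F-\tfrac{17}9\right).$$

The third component of $s^+$ is then $(275-63F)/243>1.007$. By continuity, the step from $\theta s$ leaves the weighted unit ball for all $\theta<1$ close to $1$.

## 4. Conclusions

Under (C1) or (C2), the scheme (3) has the same exact weighted radius as Newton's method at the zero solution of (6). The obstruction is the pair of spurious fixed points $\pm\psi$. For the test equation (5) with the odd extension, the maximum-norm radius is determined within a factor of $1.75$, and it is more than $2700$ times the value reported in [6]. For small exponents and general positive kernels, the third substep can make the radius exponentially smaller than Newton's.

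Three questions are not settled here: the exact value of $R_\infty$ for (5), whether Corollary 1 holds for $q<1/4$, and the full range of exponents for which $R_\psi=1$ for every positive kernel.
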